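# Satisfying Rationality Postulates Without Admissibility: A Semantics-Independent Flattening of Finite Deductive ASPIC$^\ominus$ Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rationality postulates of ASPIC-style argumentation are closure, direct and indirect consistency, non-interference and crash-resistance. They are usually proved for a few admissibility-based semantics at a time, and semantics such as CF2 or stage violate them in the standard instantiations. We show that the choice of semantics can be separated from the postulates. We consider Deductive ASPIC$^\ominus$, with its gen-rebuttals, undercuts and totally preordered weakest-link preferences, over propositional logic and with finitely many axioms and defeasible rules. Each such system is translated into one finite Dung framework. A conflict-free abstract semantics, applied to this framework, satisfies all five postulates if and only if it always has an extension and satisfies non-interference on graphs. This covers grounded, semi-stable, stage, CF2, stage2, SCF2 and weakly preferred semantics. The translation preserves directionality and returns every finite Dung framework unchanged from its encoding as a system. For preferred semantics it gives exactly the semantics of Cramer and Friese, with their preference condition read at every link of a support chain.

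## 1. Introduction

Dung's theory [1] divides argumentation into two tasks. An *instantiation* builds an attack graph from a knowledge base, and a *semantics* selects sets of nodes from that graph. The result is judged by the postulates of closure, direct consistency and indirect consistency [2], and of non-interference and crash-resistance [3].

In practice the two tasks have not been independent. Many semantics give up admissibility, among them CF2 [5], stage [6], stage2 [7], SCF2 [8] and those based on weak admissibility [9]. Some of them match human judgments well [8, 10]. But the known proofs of the postulates for ASPIC-style systems rest on admissibility, and the naive-based semantics violate closure even under restricted rebuttal [11].

Cramer and Friese [4] recently obtained all five postulates for a preferred semantics in the presence of gen-rebuttals, undercuts and preferences. Their formalism, Deductive ASPIC$^\ominus$, adds joint supports to the attack graph. They ask for analogues of CF2, stage, stage2 and SCF2. Behind this lies a general question: *which abstract semantics can be used in structured argumentation without losing a postulate?*

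We answer it for conflict-free semantics and for propositional systems with finitely many axioms and defeasible rules. We define one finite attack graph $G(AS)$ for each system $AS$, and one monotone map from sets of its nodes to sets of arguments. Neither depends on a semantics. Every abstract semantics $\sigma$ thus induces a structured semantics $\sigma^\flat$. For conflict-free $\sigma$ we prove the following.

1. $\sigma^\flat$ satisfies closure and both forms of consistency. It satisfies all five postulates if and only if $\sigma$ always has an extension and is non-interfering on graphs (Theorem 1).
2. $\sigma^\flat$ agrees with $\sigma$ on systems that encode a graph, and it is directional if $\sigma$ is (Theorem 2).
3. Complete, grounded, preferred and stable semantics yield exactly their counterparts on sets of arguments generated by a set of rules. In particular, preferred semantics yields that of [4], as read in Section 4.2 (Theorem 3).
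4. CF2, stage2 and SCF2 also have structured versions with the properties in 1 and 2 in which every extension is generated by a maximal conflict-free set of applicable rules (Theorem 4).

For these systems, the main theorem of [4] is the case of preferred semantics.

Sections 2 and 3 discuss earlier work and the idea of the construction. Section 4 recalls Deductive ASPIC$^\ominus$, and Section 5 defines the flattening. Sections 6 to 8 prove the theorems. Sections 9 and 10 give open problems and conclude.

## 2. Related Work

Modgil and Prakken [12] prove closure and consistency for ASPIC+. Non-interference is obtained by Wu and Podlaszewski [13] through deleting inconsistent arguments, and by Borg and Straßer [14] through relevance conditions on the base logic. D'Agostino and Modgil [15] obtain non-contamination in a dialectical version of ASPIC+. These results concern admissibility-based semantics. Caminada [18] discusses the role that admissibility plays in such results.

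Caminada and Wu [17] show that unrestricted rebuttal violates closure under preferred semantics. Heyninck and Straßer [16] introduce gen-rebuttals and obtain the postulates for grounded semantics without undercuts.

Cramer and Bhadra [11] introduce joint supports and flatten them into attacks. They point out that their flattening does not give closure under CF2 or SCF2, and suggest adapting those semantics individually. Cramer and Friese [4] replace the flattening by a labeling semantics. These two papers are the closest to ours.

Individual semantics have also been redefined for collective attacks. Examples are weak admissibility in assumption-based argumentation [19] and the SCC-recursive scheme [20]. In Theorems 1 to 3, the abstract semantics is used unchanged.

Our construction borrows three devices. Replacing collective attacks by copies of the attacked argument, indexed by hitting sets, is due to Dvořák, Rapberger and Woltran [21]. Tickets adapt a method of van Glabbeek and Plotkin [22] for reducing finite conflict to binary conflict in event structures. Nodes are assembled from steps as in the usual instantiation of logic programs [1]. We know of no earlier ASPIC-style formalism that satisfies all five postulates under CF2, stage, stage2 or SCF2.

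## 3. Conceptual Motivation

Three people want to ride a tandem. Any two can, but not all three. Suppose that each wish is represented by a fixed set of nodes in an attack graph. If the union of any two of these sets is conflict-free, then so is the union of all three. A semantics that only checks for conflicts may then seat everyone. So an argument needs several representatives.

We let each representative say how its argument answers the objections against it. There are three answers. It may assume that some other participant of the conflict is absent. It may take one of a limited number of *tickets*, the seats of the tandem. Or it may point out that the objection contradicts other accepted material.

The third answer captures gen-rebuttal, by which one can reject a combination of arguments without rejecting any single one. It must not be used in a circle, and this will be the reason why consistency holds without admissibility.

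Closure is then obtained by accepting all strict consequences of what the selected nodes represent. The work lies in showing that this never creates a conflict, and that it gives the intended result under the classical semantics. Non-interference is obtained by representing only those derivations that contain no superfluous rule. Such derivations never mix unrelated parts of a system.

## 4. Deductive ASPIC$^\ominus$

### 4.1. Syntax

Formulas are built with $\neg$ and $\wedge$ from infinitely many propositional atoms, and $\models$ is classical consequence.

**Definition 1.** A *system* is a tuple $AS=(AX,R_d,n,\le)$. Here $AX$ is a finite satisfiable set of formulas, $R_d$ is a finite set of defeasible rules $\phi_1,\dots,\phi_k\Rightarrow\phi$, $n$ is a partial function from $R_d$ to formulas, and $\le$ is a total preorder on $R_d$. The strict rules are $\to\phi$ for $\phi\in AX$ and all classically valid inferences.

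Arguments are finite derivation trees, so every system has infinitely many. We write $a^C$, $Sub(a)$ and $DR(a)$ for the conclusion, the sub-arguments and the defeasible rules of $a$. We call $a$ *strict* if $DR(a)=\emptyset$.

Represent $\le$ by numerical ranks. The *strength* $s(X)$ of $X\subseteq R_d$ is the least rank in $X$, with $s(\emptyset)=\infty$. Put $s(a)=s(DR(a))$. This is the elitist weakest-link ordering.

An argument $a$ *undercuts* $b$ if, for some $r\in DR(b)$, one of $a^C$ and $n(r)$ is the negation of the other. It *gen-rebuts* $b$ if $b$ is not strict and $a^C=\neg\bigwedge\Gamma$ for a non-empty $\Gamma\subseteq Sub(b)^C$. It *defeats* $b$ if it undercuts $b$, or gen-rebuts $b$ with $s(a)\ge s(b)$. A pair $(S,c)$ is a *support* if $c$ applies a strict rule to the arguments in $S$.

### 4.2. Semantics and postulates

**Definition 2** ([4]). Let every argument be labeled IN, OUT or UNDEC.

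- An argument $a$ is *legally IN* if all its defeaters are OUT and, for every support $(S,c)$ with $a$ a weakest member of $S$, one of the following holds: $c$ is IN; $c$ is UNDEC and some member of $S\setminus\{a\}$ is not IN; or $c$ is OUT and $S\setminus\{a\}$ has an OUT member or two UNDEC members.
- It is *legally OUT* if it has an IN defeater, or if there are supports $(S_0,b_0),\dots,(S_k,b_k)$ as follows. With $b_{-1}=a$, each $b_{i-1}$ is a weakest member of $S_i$, the other members of $S_i$ are IN, $b_0,\dots,b_k$ are OUT, and $b_k$ has an IN defeater.

The labeling is *admissible* if all strict arguments are IN, all IN arguments are legally IN, and the OUT arguments are exactly the legally OUT ones. The *preferred extensions* of $AS$ are the maximal IN-sets of admissible labelings.

Let $Atoms(AS)$ be the set of atoms in the axioms, defeasible rules and names of $AS$. Two systems are *disjoint* if they share no atom. A *union* of disjoint systems combines their axioms, rules and names, under a total preorder that restricts to the two given ones.

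We have fixed two readings of [4]. First, the definition there states the weakest-member condition only for $S_0$, while the proofs use it at every link. We require it at every link, since otherwise a chain could evade it by starting with a one-premise step. Second, [4] only asks that the preorder of a union contain the given ones. We exclude unions that erase a strict preference.

A *structured semantics* $\tau$ assigns to each system a set of sets of arguments. Put $\mathcal C_\tau(AS)=\{E^C: E\in\tau(AS)\}$. Write $\mathcal C_\tau(AS)|_\Delta$ for the result of keeping, in each of these sets, only the formulas over the atoms in $\Delta$.

**Definition 3.** A structured semantics $\tau$ satisfies

- *closure* if every conclusion set is closed under the strict rules;
- *direct consistency* if no conclusion set contains a formula and its negation, and *indirect consistency* if the same holds for its closure under the strict rules;
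- *non-interference* if $\mathcal C_\tau(AS_i)|_{Atoms(AS_i)}=\mathcal C_\tau(AS_+)|_{Atoms(AS_i)}$ for $i=1,2$, whenever $AS_+$ is a union of disjoint systems $AS_1,AS_2$;
- *crash-resistance* if there is no $AS_1$ such that $\mathcal C_\tau(AS_1)=\mathcal C_\tau(AS_+)$ for all unions $AS_+$ of $AS_1$ with a disjoint system.

### 4.3. Positions

It is convenient to replace arguments by their sets of rules. For $X\subseteq R_d$, let $Th(X)$ be the set of consequences of $AX$ together with the consequents of the rules in $X$. We call $X$ *consistent* if $Th(X)$ is satisfiable. We say that $X$ *undercuts* a rule $r$ if $n(r)$ is defined and $\neg n(r)\in Th(X)$.

**Definition 4.** A *position* is a set $X\subseteq R_d$ that can be listed as $r_1,\dots,r_k$ with the antecedents of each $r_i$ in $Th(\{r_1,\dots,r_{i-1}\})$. Put $Args(X)=\{a:DR(a)\subseteq X\}$. For positions $X,Y$, write $X\rhd Y$ if

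- $X$ undercuts a rule of $Y$, or
- $Y\neq\emptyset$ and there is a position $X'\subseteq X$ with $s(X')\ge s(Y)$ and $X'\cup Y$ inconsistent.

A position $D$ *defends* $Y$ if $X\rhd Y$ implies $D\rhd X$. It is

- *conflict-free* if not $D\rhd D$;
- *admissible* if it is conflict-free and defends itself;
- *complete* if it is admissible and includes every position that it defends;
- *grounded* if it is the least complete position;
- *preferred* if it is a maximal admissible position;
- *stable* if it is conflict-free and $D\rhd X$ for all positions $X\not\subseteq D$.

Unions of positions are positions, and $\rhd$ is monotone on both sides. If $Y$ is inconsistent, then $X\rhd Y$ for every $X$. So a position is conflict-free exactly if it is consistent and undercuts none of its own rules.

**Proposition 1.** *Each $DR(a)$ is a position. If $X$ is a position and $\phi\in Th(X)$, there is an argument $a$ with $DR(a)=X$ and $a^C=\phi$. Moreover, $Args(X)^C=Th(X)$, and some member of $Args(X)$ defeats $b$ if and only if $X\rhd DR(b)$.*

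*Proof.* By induction on $a$, the set $DR(a)$ is a position and $Sub(a)^C\subseteq Th(DR(a))$. By induction along a listing of $X$, each of its rules is the top rule of a member of $Args(X)$. One strict rule, applied to these arguments and the axioms, yields any $\phi\in Th(X)$.

It follows that a defeat of $b$ by a member of $Args(X)$ gives $X\rhd DR(b)$. Conversely, let $X\rhd DR(b)$. In the undercut case, take an argument for $\neg n(r)$. Otherwise, take an argument with rule set $X'$ for the negated conjunction of the consequents of $DR(b)$. ∎

Thus $D$ is conflict-free, admissible, complete or stable exactly if $Args(D)$ has that property, in Dung's sense, in the defeat graph.

**Proposition 2.** *The preferred extensions of Definition 2 are exactly the sets $Args(D)$ with $D$ a preferred position.*

*Proof.* We start with an observation. Take a labeling whose IN-set $E$ is conflict-free and whose set of rules $D=\bigcup_{e\in E}DR(e)$ is consistent. Let $a$ be legally OUT, and let $c\in E$ defeat the end $b_k$ of the chain, with $k=-1$ for a direct defeat.

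If $c$ undercuts $b_k$, then it undercuts $a$, since $E$ is conflict-free. Otherwise, let $X'\subseteq D$ consist of the rules of $c$ and of the other members of the sets $S_i$. All $b_i$ have strength $s(a)$, so $s(X')\ge s(a)$. Also $X'\cup DR(a)$ is inconsistent, which forces $DR(a)\ne\emptyset$. In both cases $D\rhd DR(a)$.

Now take an admissible labeling, with $E$ and $D$ as above. Then $E$ is conflict-free. It is closed under supports: if $S\subseteq E$ supports $c$, then $S=\emptyset$ and $c$ is strict, or a weakest member of $S$ is legally IN only if $c$ is IN. So some $y\in E$ has $DR(y)=D$. No strict argument defeats $y$, hence $D$ is consistent.

If $D$ undercut one of its rules, some $x\in Args(D)$ would defeat $y$ and be OUT. By the observation, a member of $E$ would undercut $x$, and therefore $y$. So $D$ is conflict-free. If $X\rhd D$, then some $x\in Args(X)$ defeats $y$ and is OUT, whence $D\rhd X$. Thus $D$ is admissible and $E\subseteq Args(D)$.

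Conversely, let $D$ be admissible. Label $a$ IN if $DR(a)\subseteq D$, OUT if $D\rhd DR(a)$, and UNDEC otherwise. By Proposition 1 and the observation, OUT coincides with legally OUT, and defeaters of IN arguments are OUT.

The condition on a support $(S,c)$ could only fail if $c$ is OUT, one member $b$ of $S$ is UNDEC, and all others are IN. As $D$ undercuts no rule of $D\cup DR(b)$, this union would be inconsistent. Then $D\rhd DR(b)$ or $DR(b)\rhd D$, and the latter implies the former. So $b$ would be OUT.

Hence $Args(D)$ is the IN-set of an admissible labeling. Comparing maximal elements proves the claim. ∎

## 5. The Flattening

### 5.1. Primes and conflicts

**Definition 5.** A *prime* is a consistent position $\alpha$ that is minimal among the positions containing some rule $r$. A *down-set* is a set of primes that contains, with each member, all primes included in it. A down-set $T$ is *consistent* if $\bigcup T$ is, and $s(T)=s(\bigcup T)$.

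A *conflict* is a minimal inconsistent down-set $K$. Its *targets*, forming the set $W(K)$, are its $\subseteq$-maximal members of strength $s(K)$.

The rule $r$ must come last in every listing of $\alpha$. It is therefore unique, and we call it $top(\alpha)$. Every rule of a consistent position $X$ is the top of a prime included in $X$. So the down-set $P(X)$ of all such primes has union $X$, and every down-set $T$ satisfies
$$\textstyle\bigcup T=\{top(\alpha):\alpha\in T\}.$$
We say that $T$ *undercuts* $\alpha$ if $\bigcup T$ undercuts $top(\alpha)$. Strength cannot increase along $\subseteq$, so every conflict has a target.

### 5.2. Plans, steps and nodes

**Definition 6.** A *plan* $p$ consists of a prime $\alpha$ and one *answer* for each conflict $K$ with $\alpha\in W(K)$. An answer is

- the *exclusion* of a prime in $K\setminus\{\alpha\}$, or
- a *ticket* in $\{1,\dots,|W(K)|-1\}$, or
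- a *rebuttal* by a conflict $K'$ such that $\alpha\notin K'$ and $W(K')\cap K\neq\emptyset$.

We call $p$ a plan *for* $\alpha$. It *needs* the primes properly included in $\alpha$ and, for each rebuttal, the primes in $K'\setminus K$.

A plan $q$ *hits* $p$ if $p$ excludes the prime of $q$, or if the two have a *ticket clash*. This means that both take tickets for the same conflict, and either their primes differ and the tickets agree, or their primes agree and the tickets differ.

A set $Q$ of plans is *founded* if it can be listed so that each plan needs only primes of earlier plans. It is *coherent* if it is founded and no member hits a member. We write $\pi(Q)$ for the set of its primes.

Ticket clashes are symmetric, and no plan hits itself. If $Q$ is founded, then $\pi(Q)$ is a down-set. Plans deal with gen-rebuttals, and the next definition adds undercuts.

**Definition 7.** A *guard* for $\alpha$ is a minimal set of plans that meets every coherent $Q$ for which $\pi(Q)$ undercuts $\alpha$. A *step* for $\alpha$ is a pair $(p,g)$ of a plan and a guard for $\alpha$. A step $(q,h)$ *opposes* $(p,g)$ if $q$ hits $p$ or $q\in g$. A set of steps opposes another if some member of the first opposes some member of the second.

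A *case* is a set $C$ of steps whose plans form a founded set. We write $\pi(C)$ for the set of its primes.

**Proposition 3.** *(a) If $Q$ is coherent and $\pi(Q)$ undercuts $\alpha$, then every guard for $\alpha$ meets $Q$.*

*(b) If a down-set $E$ does not undercut $\alpha$, then some guard for $\alpha$ contains no plan for a prime in $E$.*

*Proof.* Part (a) holds by definition. For (b), every coherent set whose primes undercut $\alpha$ contains a plan for a prime outside $E$. So the set of all such plans includes a guard. ∎

**Definition 8.** The *flattening* $G(AS)$ is the following finite attack graph. A node is a case $m$ that is minimal among the cases containing some step. As for primes, this step is unique, and we call it $top(m)$. A node $m$ attacks $m'$ if $top(m)$ opposes a step of $m'$.

For a set $S$ of nodes, let $C(S)$ be the largest case included in $\{top(m):m\in S\}$. It exists because unions of cases are cases. Put $D(S)=\bigcup\pi(C(S))$.

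An *abstract semantics* $\sigma$ assigns to each finite attack graph a set of sets of nodes, invariantly under isomorphism. It induces the structured semantics
$$\sigma^\flat(AS)=\{Args(D(S)) : S\in\sigma(G(AS))\}.$$

**Example 1.** The tandem has the axiom $\neg(p_1\wedge p_2\wedge p_3)$ and equally strong rules $r_i:\ \Rightarrow p_i$. The primes $\alpha_i=\{r_i\}$ form one conflict with three targets. Each prime has four plans, namely two exclusions and two tickets. All guards are empty, so there are twelve nodes.

The six ticket nodes form an unattacked strongly connected component. Each of its maximal conflict-free sets seats two different primes, and so attacks every node of the third. Hence $\mathrm{CF2}^\flat$ accepts exactly the three pairs of rules.

Now make $r_1$ stronger than the other two rules, and add $r_4:\ \Rightarrow z$ with $n(r_4)=\neg(p_2\wedge p_3)$. The targets are $\alpha_2$ and $\alpha_3$, and there is one ticket. The two plans that exclude $\alpha_1$ form a guard for $\{r_4\}$. Their nodes are attacked by the only node of $\alpha_1$, which is unattacked. So $z$ is accepted under grounded semantics, although $\{r_1\}$ defeats neither $\{r_2\}$ nor $\{r_3\}$. This is the effect of gen-rebuttal.

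## 6. Rationality Postulates

An abstract semantics $\sigma$ is *conflict-free* if all its extensions are, and *universal* if every finite graph has an extension. It is *directional* if
$$\sigma(F|_U)=\{S\cap U:S\in\sigma(F)\}$$
whenever no attack enters $U$ from outside. It is *non-interfering* if this equation holds whenever no attack enters or leaves $U$.

**Theorem 1.** *Let $\sigma$ be a conflict-free abstract semantics. On the systems of Definition 1, $\sigma^\flat$ satisfies closure, direct consistency and indirect consistency. It satisfies all five postulates if and only if $\sigma$ is universal and non-interfering.*

Complete, grounded, preferred, ideal, semi-stable, eager, naive, stage, CF2 and stage2 semantics are conflict-free, universal and non-interfering on finite graphs [23]. SCF2 [8] and weakly preferred semantics [9] are conflict-free, universal and directional. This gives the following.

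**Corollary 1.** *For each of these twelve semantics $\sigma$, the semantics $\sigma^\flat$ satisfies all five postulates on the systems of Definition 1.*

The postulates alone would not justify calling $\sigma^\flat$ a version of $\sigma$. We therefore prove two further properties.

For a finite attack graph $F$, let $AS_F$ have no axioms and one rule $r_x:\ \Rightarrow p_x$ for each node $x$. All rules are equally strong. If $x$ has attackers, then $n(r_x)$ is the conjunction of the formulas $\neg p_y$ for the attackers $y$ of $x$. Otherwise $n(r_x)$ is undefined. A structured semantics $\tau$ is *faithful to* $\sigma$ if, for all $F$,
$$\tau(AS_F)=\{Args(\{r_x:x\in S\}):S\in\sigma(F)\}.$$

A system $AS'$ is a *downstream extension* of $AS$ if it adds axioms and rules to $AS$, keeps the old names and preferences, and no new axiom or new consequent contains an atom of $AS$. The antecedents and names of new rules are unrestricted. We call $\tau$ *directional* if in this situation
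$$\mathcal C_\tau(AS')|_{Atoms(AS)}=\mathcal C_\tau(AS)|_{Atoms(AS)}.$$
This implies non-interference, since a union is a downstream extension of both parts.

**Theorem 2.** *Let $\sigma$ be conflict-free. Then $\sigma^\flat$ is faithful to $\sigma$. If $\sigma$ is directional, then so is $\sigma^\flat$.*

We divide the proofs into three parts: consistency, locality and faithfulness.

### 6.1. Consistency without admissibility

**Proposition 4.** *If $Q$ is coherent, then $\pi(Q)$ is consistent. If $S$ is conflict-free in $G(AS)$, then $D(S)$ is a conflict-free position.*

*Proof.* Fix a listing that shows $Q$ to be founded. For $\alpha\in\pi(Q)$, let $p_\alpha$ be the first plan for $\alpha$, and let $h(\alpha)$ be its place in the listing. Suppose that $\pi(Q)$ includes a conflict. Choose such a conflict $K$ of least weight $\sum_{\alpha\in K}2^{h(\alpha)}$.

Consider the answers to $K$ in the plans $p_\alpha$ with $\alpha\in W(K)$. None is an exclusion, because the excluded prime would have a plan in $Q$. They are not all tickets, because two tickets would agree. So some $p_\alpha$ rebuts $K$ by a conflict $K'$.

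Each member of $K'$ lies in $K\setminus\{\alpha\}$ or is needed by $p_\alpha$. In the latter case it lies in $\pi(Q)$ and has a smaller $h$-value than $\alpha$. Thus $K'\subseteq\pi(Q)$. Since $\sum_{j<h(\alpha)}2^j<2^{h(\alpha)}$, the conflict $K'$ is lighter than $K$, a contradiction.

If $S$ is conflict-free, then $C(S)$ does not oppose itself. Its plans are therefore coherent, and $D(S)$ is consistent. By Proposition 3(a), $\pi(C(S))$ undercuts none of its members. So $D(S)$ undercuts none of its rules. ∎

### 6.2. Locality

**Proposition 5.** *Let $AS'$ be a downstream extension of $AS$. Then $G(AS)$ is an induced subgraph of $G(AS')$ that no attack enters. Let $S$ be conflict-free in $G(AS')$, and let $S_0$ be its part in $G(AS)$. Then $D(S)$ in $AS'$ and $D(S_0)$ in $AS$ have the same consequences over $Atoms(AS)$.*

*Proof.* Call the rules of $AS$ *old*, and write $Th'$ for consequences in $AS'$. Satisfiable sets of formulas over disjoint atoms are jointly satisfiable. Hence, for a consistent set $X$ of rules of $AS'$ and a formula $\phi$ over $Atoms(AS)$,
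$$\phi\in Th'(X)\iff\phi\in Th(X\cap R_d).\tag{1}$$

By (1), the old part of a consistent position of $AS'$ is a position of $AS$. Also, consistent positions of $AS$ remain consistent positions in $AS'$. By minimality, the primes of $AS'$ with an old top are exactly the primes of $AS$. We call these primes, and the plans and steps for them, old as well.

Let $K$ be a conflict of $AS'$ with an old target $\alpha$. Then $K\setminus\{\alpha\}$ is a consistent down-set with the same new rules. So the new axioms and the new consequents in $K$ are jointly satisfiable, and the old part of $K$ must be inconsistent. By minimality, $K$ is a conflict of $AS$. Conversely, conflicts of $AS$ remain conflicts with the same targets. Thus an old prime has the same plans in both systems. These plans need only old primes and are hit only by old plans.

The old part of a coherent set is coherent. By Proposition 4 and (1), its primes undercut an old prime exactly if those of the whole set do. So old primes have the same guards in both systems, and old steps are opposed only by old steps.

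The old part of a case is a case. Hence the nodes with an old top are exactly the nodes of $G(AS)$, and no other node attacks them. For the same reason, $C(S_0)$ is the old part of $C(S)$, so $D(S_0)=D(S)\cap R_d$. Proposition 4 and (1) give the last claim. ∎

### 6.3. Faithfulness

**Proposition 6.** *$G(AS_F)$ is isomorphic to $F$. Under this isomorphism, $D(S)=\{r_x:x\in S\}$.*

*Proof.* The primes are the sets $\{r_x\}$, and there are no conflicts. So each prime has one plan, and every set of plans is coherent. A set of rules undercuts $r_x$ exactly if it contains $r_y$ for an attacker $y$ of $x$. The only guard for $\{r_x\}$ therefore consists of the plans of these attackers. Thus each $x$ has one step and one node, with the same attacks as in $F$. ∎

*Proof of Theorem 2.* Faithfulness follows from Proposition 6, and directionality from Proposition 5. ∎

*Proof of Theorem 1.* By Propositions 1 and 4, every conclusion set has the form $Th(D)$ with $D$ consistent. This gives closure and both forms of consistency.

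Suppose that $\sigma$ is universal and non-interfering. Let $AS_+$ be a union of $AS_1$ and $AS_2$. Each node of $G(AS_+)$ is old for exactly one of the two systems. By Proposition 5, $G(AS_+)$ is the disjoint union of $G(AS_1)$ and $G(AS_2)$. Non-interference follows from that of $\sigma$ and the last claim of Proposition 5.

For crash-resistance, add to any $AS_1$ a fresh atom as an axiom. The resulting system has a conclusion set, and this set contains the atom. No conclusion set of $AS_1$ does, since these sets are consistent.

Conversely, suppose that $\sigma^\flat$ satisfies all five postulates. If $F$ is the disjoint union of $F_1$ and $F_2$, then $AS_F$ is a union of $AS_{F_1}$ and $AS_{F_2}$. The conclusion set belonging to $S$ contains $p_x$ exactly if $x\in S$. So $\sigma$ is non-interfering.

Suppose that some graph $F_0$ had no extension. By non-interference, its disjoint union with any graph $F$ would have none, and then neither would $F$. All sets $\mathcal C_{\sigma^\flat}(AS)$ would be empty, contradicting crash-resistance. ∎

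The argument for the necessity of non-interference used only faithfulness. So no other faithful instantiation can satisfy the postulates for a semantics that lacks this property.

## 7. The Classical Semantics

**Theorem 3.** *Let $\sigma$ be complete, grounded, preferred or stable semantics, and let $AS$ be a system as in Definition 1. Then $\{D(S):S\in\sigma(G(AS))\}$ is exactly the set of $\sigma$-positions of $AS$. In particular, $\mathrm{preferred}^\flat$ is the preferred semantics of Definition 2.*

We first express extensions of $G(AS)$ by cases. We then pass from cases to positions, and back.

### 7.1. Extensions as cases

A case $C$ *defends* a case $B$ if it opposes every case that opposes $B$. Admissible, complete, grounded, preferred and stable cases are defined as in Definition 4, with opposition in place of $\rhd$. Let $N(C)$ be the set of nodes included in $C$.

**Proposition 7.** *For the four semantics of Theorem 3, the extensions of $G(AS)$ are the sets $N(C)$ with $C$ a case of the same type, and $C(N(C))=C$. If an admissible case $C$ defends a case $B$, then $C\cup B$ is admissible.*

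*Proof.* Every step of a case $C$ is the top of a node in $N(C)$. So $C(N(C))=C$, and $C$ opposes $B$ exactly if $N(C)$ attacks a member of $N(B)$. It follows that $C$ defends $B$ exactly if $N(C)$ defends all members of $N(B)$. Hence $C$ is admissible, complete or stable exactly if $N(C)$ is.

If $S$ is a complete extension, then every attacker of a node in $N(\bigcup S)$ attacks a member of $S$. So $S=N(\bigcup S)$. As all extensions in question are complete, the first claim follows. The last claim is Dung's fundamental lemma [1]: adding defended nodes to an admissible set preserves admissibility. ∎

### 7.2. From cases to positions

A down-set $E$ *refutes* a down-set $T$ if $E$ undercuts a member of $T$, or some conflict $K\subseteq E\cup T$ has a target in $T$. In either case $\bigcup E\rhd\bigcup T$. In the second case this is witnessed by $X'=\bigcup(K\cap E)$, since $s(X')\ge s(K)\ge s(T)$.

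**Proposition 8.** *Let $C$ be an admissible case and $E=\pi(C)$.*

*(a) Suppose that $E$ does not refute the down-set $T$. Then there is a case $B$ with $\pi(B)=T$ that $C$ does not oppose, such that the plans of $B\cup C$ are coherent. Moreover, $E\cup T$ is consistent and undercuts no member of $E$.*

*(b) The position $\bigcup E$ is admissible.*

*Proof.* (a) Let $\beta\in T$. Each conflict with target $\beta$ has a member outside $E\cup T$. Answer the conflict by excluding that member. By Proposition 3(b), choose a guard for $\beta$ without plans for primes in $E$. These steps, ordered by the size of their primes, form a case $B$.

No plan for a prime in $E\cup T$ hits a plan of $B$, and $C$ does not oppose $B$. As $C$ is admissible, $B$ does not oppose $C$. So the plans of $B\cup C$ are coherent. Propositions 4 and 3(a) give the remaining claims.

(b) By Proposition 4, $\bigcup E$ is conflict-free. Let $X$ be a position for which $\bigcup E\rhd X$ fails. Then $X$ is consistent, and $E$ does not refute $P(X)$. By (a), $X\rhd\bigcup E$ fails too. ∎

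### 7.3. From positions to cases

Let $E$ be a down-set, and let $K$ be a conflict with $W(K)\subseteq E$. Write $U_K$ for the least down-set including $K\setminus E$. Every member of $U_K$ is included in a maximal member of $K$ outside $E$, which is not a target. Therefore
$$U_K\subseteq K\setminus W(K),\qquad s(U_K)>s(K),\qquad K\subseteq E\cup U_K.\tag{2}$$

**Proposition 9.** *Let $D$ be an admissible position and $E=P(D)$. If $U$ is a down-set and $E\cup U$ is inconsistent, then $E$ refutes $U$.*

*Proof.* Suppose not. Choose a conflict $K\subseteq E\cup U$ of greatest strength. It has no target in $U$, so $W(K)\subseteq E$ and $s(D)\le s(K)$. Also $U_K\subseteq U$.

Put $X=\bigcup U_K$. By (2) we have $X\rhd D$, and hence $D\rhd X$. This is not due to an undercut. So some position $X'\subseteq D$ has $s(X')\ge s(X)$ and is inconsistent with $X$. Then $P(X')\cup U_K$ includes a conflict that lies in $E\cup U$ and is stronger than $K$, a contradiction. ∎

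A coherent set $Q$ *spoils* a plan $q$ if $\pi(Q)$ undercuts the prime of $q$, or $q$ hits or is hit by a member of $Q$.

**Proposition 10.** *If $Q$ is coherent and $\bigcup\pi(Q)$ defends the prime $\alpha$, then some guard for $\alpha$ consists of plans spoiled by $Q$.*

*Proof.* Let $Q'$ be coherent and let $\pi(Q')$ undercut $\alpha$. Then $\bigcup\pi(Q)\rhd\bigcup\pi(Q')$. If this is due to an undercut, $Q'$ contains a spoiled plan. Otherwise the founded set $Q\cup Q'$ is not coherent, by Proposition 4. Then there is a hit between $Q$ and $Q'$, and again $Q'$ contains a spoiled plan. So the spoiled plans include a guard. ∎

The next proposition says that choices of tickets and guards never block a later enlargement.

**Proposition 11.** *Let $C$ be an admissible case, and let $D\supseteq\bigcup\pi(C)$ be an admissible position. Then $C$ is included in an admissible case whose set of primes is $P(D)$.*

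*Proof.* Put $E=P(D)$, so that $\pi(C)\subseteq E$. We choose one plan $p_\alpha$ for each $\alpha\in E$, treating each conflict $K$ separately.

Suppose that $W(K)\not\subseteq E$. The tickets for $K$ taken in $C$ form an injective partial function on $W(K)\cap E$. This set has at most $|W(K)|-1$ members. Extend the function injectively to all of them, and use these tickets.

Suppose that $W(K)\subseteq E$. By (2) and Proposition 9, $E$ refutes $U_K$. If $E$ undercuts some $\beta\in U_K$, let every target exclude $\beta$. Here $\beta\notin E$, because $D$ is conflict-free. Otherwise, some conflict $K'\subseteq E\cup U_K$ has a target in $U_K$. Then $s(K')>s(K)$, so $K'$ contains no target of $K$. Let every target rebut $K$ by $K'$. The primes needed for this lie in $E$ and are stronger than the targets.

The set $Q=\{p_\alpha:\alpha\in E\}$ is founded, as we see by ordering the primes by decreasing strength and then by increasing size. It has no ticket clashes and excludes no member of $E$. So $Q$ is coherent.

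By Proposition 10, choose for each $\alpha\in E$ a guard of plans spoiled by $Q$. Let $C'$ be the resulting case. Every step that opposes $C'$ has a spoiled plan. No member of $Q$ is spoiled, so $C'$ does not oppose itself.

A plan that hits a member of $Q$ is hit back, or its prime is undercut by $E$. So every spoiled plan is hit by a member of $Q$ or is for a prime undercut by $E$. By Proposition 3(a), $C'$ opposes every step with such a plan. Hence $C'$ is admissible.

It remains to compare $C$ and $C'$. By Proposition 3(b), there is a case $B$ with the same plans as $C'$ whose guards contain no plans for primes in $E$. By the choice of tickets and exclusions, $C$ does not oppose $B$. So $B$ does not oppose $C$.

Whether a step opposes another does not depend on its own guard. Therefore $C'$ does not oppose $C$. Since $C'$ is admissible, $C$ does not oppose $C'$ either. Thus $C\cup C'$ is admissible. ∎

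### 7.4. Proof of Theorem 3

By Proposition 7 we may work with cases.

*Preferred semantics.* If $C$ is a maximal admissible case, then $\bigcup\pi(C)$ is admissible by Proposition 8 and maximal by Proposition 11. Conversely, let $D$ be preferred. Apply Proposition 11 to the empty case, and enlarge the result to a maximal admissible case. Its position is admissible and includes $D$, so it equals $D$. Proposition 2 gives the last sentence of the theorem.

*Complete cases give complete positions.* Let $C$ be complete, $E=\pi(C)$ and $D=\bigcup E$. Suppose that $D$ defends a position $Y\not\subseteq D$. Then $Y$ is consistent, since otherwise $\emptyset\rhd Y$ would give $D\rhd\emptyset$. Choose a minimal $\alpha\in P(Y)\setminus E$. By monotonicity, $D$ defends $\alpha$.

Let $K$ be a conflict with target $\alpha$, and put $T=K\setminus\{\alpha\}$. Then $\bigcup T\rhd\alpha$, so $D\rhd\bigcup T$. Thus $E$ undercuts a member of $T$, or $E\cup T$ is inconsistent. By Proposition 8(a), $E$ refutes $T$ in both cases. We can therefore answer $K$ by excluding a prime that $E$ undercuts, or by a rebuttal $K'\subseteq E\cup T$.

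This defines a plan $p$ for $\alpha$ that needs only members of $E$. By Proposition 10, choose a guard $g$ of plans spoiled by the plans of $C$.

Every step that opposes $(p,g)$ has a spoiled plan. Such a step is opposed by $C$ or opposes $C$. Either way, $C$ opposes every case containing it. So $C$ defends the case $C\cup\{(p,g)\}$. This contradicts completeness, as $\alpha\notin E$.

*Complete positions come from complete cases.* Let $D$ be complete and $E=P(D)$. By Proposition 11, we can choose $C$ maximal among the admissible cases with $\pi(C)=E$.

Suppose that $C$ defends a case not included in $C$. Let $t=(p,g)$ be its first step outside $C$ in a founded listing, and let $\alpha$ be the prime of $t$. Then $p$ needs only members of $E$, and $C\cup\{t\}$ is an admissible case by Proposition 7. By maximality, $\alpha\notin E$.

So $D$ does not defend $\alpha$. Choose a position $X$ such that $X\rhd\alpha$ holds and $D\rhd X$ fails. Then $X$ is consistent, and $E$ does not refute $T=P(X)$. Take $B$ from Proposition 8(a). Since $C$ defends $C\cup\{t\}$ and does not oppose $B\cup C$, no step of $B\cup C$ opposes $t$.

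By Propositions 8(a) and 3(a), $E\cup T$ undercuts no member of $E\cup\{\alpha\}$. So $X$ undercuts no rule of $\alpha$. Hence some position $X'\subseteq X$ has $s(X')\ge s(\alpha)$ and is inconsistent with $\alpha$.

Take a conflict $K\subseteq P(X')\cup P(\alpha)$. We have $K\setminus\{\alpha\}\subseteq E\cup T$, and $E\cup T$ is a consistent down-set. So $\alpha$ belongs to $K$, lies outside $E\cup T$, and is maximal in $K$. Also $s(\alpha)=s(K)$. Thus $\alpha$ is a target, and we consider the answer of $p$ to $K$.

- If it is an exclusion, then a step of $B\cup C$ opposes $t$, which is impossible.
- If it is a rebuttal by $K'$, then $K'\subseteq E\cup T$, which is impossible.
- Suppose that it is the ticket $i$. No plan of $C$ takes this ticket for $K$. There are $|W(K)|-1$ other targets and only $|W(K)|-2$ other tickets. So some target $\beta\ne\alpha$ takes no ticket for $K$ in $C$. Take a step for $\beta$ in $B\cup C$, and change its answer to $K$ to the ticket $i$. Call the result $u$. The case $B\cup C\cup\{u\}$ opposes $t$ and is not opposed by $C$, which is impossible.

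Hence $C$ is complete.

*Grounded semantics.* The map $C\mapsto\bigcup\pi(C)$ is monotone and sends the complete cases onto the complete positions. So it sends the least complete case to a least complete position.

*Stable semantics.* Let $C$ be stable and $D=\bigcup\pi(C)$. If $D\rhd X$ fails, Proposition 8(a) gives a case $B$ with $\pi(B)=P(X)$ that $C$ does not oppose. Then $B\subseteq C$, so $X\subseteq D$. Thus $D$ is stable.

Conversely, let $D$ be stable, and hence complete. Choose $E$ and the maximal case $C$ as above, so that $C$ is complete. Let $B$ be any case that $C$ does not oppose. Then $B$ does not oppose $C$. We show $B\subseteq C$ in three stages.

First, $\pi(B)\subseteq E$. Otherwise, take the first step $(p,g)$ of $B$ for a prime $\alpha\notin E$. The plans of $C$ together with $p$ are coherent, so $D\cup\alpha$ is consistent. By Proposition 3(a), $E$ does not undercut $\alpha$, and the other rules of $\alpha$ lie in $D$. So $D\rhd\alpha$ fails, contradicting stability.

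Second, every plan $p$ of $B$ is a plan of $C$. By Proposition 3(b), give $p$ a guard $g'$ without plans for primes in $E$. The case $C\cup\{(p,g')\}$ does not oppose itself. A step that opposes $(p,g')$ has a ticket clash with it or is for a prime outside $E$. In the former case it is opposed by $(p,g')$. In the latter case $C$ opposes every case containing it, by the first stage. So $C\cup\{(p,g')\}$ is admissible, and $(p,g')\in C$ by maximality.

Third, a case that opposes $B$ has a plan that is not a plan of $C$, since otherwise $C$ would oppose $B$. By the second stage, $C$ opposes that case. So $C$ defends $B$, and $B\subseteq C$. ∎

## 8. Naive-Based Semantics

An abstract semantics is *naive-based* if its extensions are maximal conflict-free sets. This maximality need not pass from nodes to rules.

**Example 2.** Take three rules $r_i:\ \Rightarrow p_i$ with $n(r_i)=\neg(p_j\wedge p_k)$, where $\{i,j,k\}=\{1,2,3\}$. Each rule has two nodes, one for each possible guard. The graph is strongly connected, and the two nodes of $r_1$ form a maximal conflict-free set. So $\mathrm{CF2}^\flat$ accepts $\{r_1\}$, although $\{r_1,r_2\}$ is conflict-free.

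Maximality can be restored without losing the postulates, faithfulness or directionality.

**Theorem 4.** *Let $\sigma$ be universal, directional and naive-based, for example CF2, stage2 or SCF2. On the systems of Definition 1, there is a structured semantics $\sigma^*$ that satisfies all five postulates, is directional, is faithful to $\sigma$, and has only extensions $Args(D)$ with $D$ a maximal conflict-free position.*

*Proof.* Call a down-set conflict-free if its union is. Draw an edge from a prime $\beta$ to a prime $\alpha$ if one of the following holds:

- $\beta\subsetneq\alpha$;
- $\beta$ belongs to a conflict with target $\alpha$;
- $\beta$ belongs to a minimal consistent down-set that undercuts $\alpha$.

For a strongly connected component $Z$ of this graph, let $anc(Z)$ be the set of primes outside $Z$ with a path to $Z$.

A *completion* $E^*$ of a conflict-free down-set $E$ is built component by component, in topological order. At $Z$, the candidates are the sets $Y\subseteq Z$ for which $(E^*\cap anc(Z))\cup Y$ is a conflict-free down-set. Choose a candidate with $Y\cap E$ maximal and, subject to that, with $Y$ maximal. Put $E^*\cap Z=Y$. Let $\sigma^*(AS)$ consist of the sets $Args(\bigcup E^*)$, where $E^*$ is a completion of $\pi(C(S))$ for some $S\in\sigma(G(AS))$.

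A conflict lies within $Z\cup anc(Z)$, where $Z$ is the component of one of its targets. Likewise, a minimal consistent down-set that undercuts a member of $Z$ lies within $Z\cup anc(Z)$. By induction, the part of $E^*$ built so far is therefore always a conflict-free down-set. In particular, $\emptyset$ is always a candidate, so completions exist.

Each chosen $Y$ is maximal among all candidates. Suppose that a conflict-free position $X$ properly included $\bigcup E^*$. Then a minimal member of $P(X)\setminus E^*$ could be added at its component, a contradiction. So $\bigcup E^*$ is a maximal conflict-free position. Closure, consistency and crash-resistance follow as in Theorem 1.

In a downstream extension, old primes have the same incoming edges as before, by (1) and the proof of Proposition 5. So the old parts of the completions of $E$ are exactly the completions of the old part of $E$. With Proposition 5 and the directionality of $\sigma$, this gives directionality, and hence non-interference.

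For $AS_F$, the graph on the primes is $F$ itself. Let $S\in\sigma(F)$. Since $\sigma$ is directional and naive-based, the part of $S$ in $Z\cup anc(Z)$ is maximal conflict-free there, for every component $Z$. So the only completion of $S$ is $S$ itself, which gives faithfulness. ∎

## 9. Future Work

The flattening is finite and computable, but it can be very large, and we have proved no lower bound on its size. It would be useful to know which plans and guards can be omitted for a given semantics.

Our results do not cover infinite sets of axioms or defeasible rules, which [4] allows. In that setting minimal guards may fail to exist. The flattening also inspects the rules inside arguments, and we leave open whether it can be recovered from attacks and supports alone.

The proofs of Theorems 1 and 2 use only that $W(K)$ is a non-empty set of maximal members of $K$, determined by $K$ and the preferences among its rules. Theorem 3 does use the weakest-link ordering. It remains to be seen which other preference policies have a matching choice of targets.

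## 10. Conclusion

For propositional systems with finitely many axioms and defeasible rules, the five rationality postulates do not require admissibility. One attack graph per system serves all conflict-free semantics, and the postulates hold exactly for those that are universal and non-interfering. The graph reproduces the preferred semantics of Deductive ASPIC$^\ominus$, as read in Section 4.2. It also yields versions of CF2, stage, stage2 and SCF2 that satisfy all five postulates. For any further conflict-free semantics, only those two properties on finite graphs need to be checked.

## References

[1] Dung PM. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. Artif Intell. 1995;77(2):321–358.

[2] Caminada M, Amgoud L. On the evaluation of argumentation formalisms. Artif Intell. 2007;171(5–6):286–310.

[3] Caminada M, Carnielli WA, Dunne PE. Semi-stable semantics. J Log Comput. 2012;22(5):1207–1254.

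[4] Cramer M, Friese T. Satisfying rationality postulates of structured argumentation through deductive support – technical report. arXiv:2604.21515; 2026.

[5] Baroni P, Giacomin M, Guida G. SCC-recursiveness: a general schema for argumentation semantics. Artif Intell. 2005;168(1–2):162–210.

[6] Verheij B. Two approaches to dialectical argumentation: admissible sets and argumentation stages. In: Proc. NAIC; 1996. p. 357–368.

[7] Dvořák W, Gaggl SA. Stage semantics and the SCC-recursive schema for argumentation semantics. J Log Comput. 2016;26(4):1149–1202.

[8] Cramer M, van der Torre L. An argumentation semantics for rational human evaluation of arguments. Front Artif Intell. 2023;6:1045663.

[9] Baumann R, Brewka G, Ulbricht M. Shedding new light on the foundations of abstract argumentation: modularization and weak admissibility. Artif Intell. 2022;310.

[10] Cramer M, Guillaume M. Empirical study on human evaluation of complex argumentation frameworks. In: Proc. JELIA; 2019. p. 102–115.

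[11] Cramer M, Bhadra M. Deductive joint support for rational unrestricted rebuttal. In: Proc. COMMA; 2020. p. 147–158. Technical report: arXiv:2005.03620.

[12] Modgil S, Prakken H. A general account of argumentation with preferences. Artif Intell. 2013;195:361–397.

[13] Wu Y, Podlaszewski M. Implementing crash-resistance and non-interference in logic-based argumentation. J Log Comput. 2015;25(2):303–333.

[14] Borg A, Straßer C. Relevance in structured argumentation. In: Proc. IJCAI; 2018. arXiv:1809.04861.

[15] D'Agostino M, Modgil S. A fully rational account of structured argumentation under resource bounds. In: Proc. IJCAI; 2020.

[16] Heyninck J, Straßer C. Revisiting unrestricted rebut and preferences in structured argumentation. In: Proc. IJCAI; 2017. p. 1088–1092.

[17] Caminada M, Wu Y. On the limitations of abstract argumentation. In: Proc. BNAIC; 2011. p. 59–66.

[18] Caminada M. Rationality postulates: applying argumentation theory for non-monotonic reasoning. J Appl Logics. 2017;4(8):2707–2734.

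[19] Blümel L, König M, Ulbricht M. Weak admissibility for ABA via abstract set-attacks. In: Proc. KR; 2024.

[20] Dvořák W, König M, Ulbricht M, Woltran S. Rediscovering argumentation principles utilizing collective attacks. In: Proc. KR; 2022. arXiv:2205.03151.

[21] Dvořák W, Rapberger A, Woltran S. On the relation between claim-augmented argumentation frameworks and collective attacks. In: Proc. ECAI; 2020.

[22] van Glabbeek RJ, Plotkin GD. Configuration structures, event structures and Petri nets. Theor Comput Sci. 2009;410(41):4111–4159.

[23] van der Torre L, Vesic S. The principle-based approach to abstract argumentation semantics. J Appl Logics. 2017;4(8).
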